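\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}(N,\{\lambda_j\}_{j=1}^n)}
\newcommand{\STF}{\mathrm{STF}}

\begin{document}

\title{Optimally Sparse Frames by Adding Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral Tetris constructs a unit norm frame whose frame operator is diagonal with prescribed eigenvalues, all at least $2$. Casazza, Heinecke, Krahmer, and Kutyniok showed that, if the eigenvalues are suitably ordered, no such frame has fewer non-zero entries. We give a simpler proof. For the lower bound, we square the entries of the synthesis matrix and add overlapping rows until only zeros and ones remain. For the matching count, we follow the algorithm modulo $1$. The assumption that the frame operator is diagonal is used tacitly in the original proof and is automatic for tight frames. An example shows that it cannot be omitted.
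\end{abstract}

\section{Introduction}

The cost of computing the frame coefficients of a signal is governed by the number of non-zero entries in the frame vectors. This makes it natural to look for the sparsest unit norm frame with a given frame operator. A candidate is supplied by {\em Spectral Tetris}, which was introduced for tight frames in \cite{CFMWZ} and extended in \cite{CCHKP}. Given $\lambda_1,\ldots,\lambda_n\ge 2$ with integer sum $N$, it produces $N$ unit vectors in $\RR^n$ with frame operator $\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$.

Let $\mu$ be the largest number of integer partial sums that an ordering of the $\lambda_j$ can have. The main theorem of Casazza, Heinecke, Krahmer, and Kutyniok \cite[Theorem 4.5]{CHKK} says that, for an ordering attaining $\mu$, the Spectral Tetris frame has
\[
N+2(n-\mu)
\]
non-zero entries, and that this is optimal. Here the competing frames must be written in an eigenbasis of their frame operator. The statement in \cite{CHKK} mentions only the eigenvalues, and read literally it is false (Example \ref{ex:basis}). Its proof uses that the rows of the synthesis matrix are orthogonal, which is exactly the eigenbasis assumption, and the survey \cite[Section 2]{CW} adopts this assumption as a standing convention. We prove the theorem in this sense, with no further restriction.

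The proof in \cite{CHKK}, which is also the one presented in \cite{CW} and the only one known to us, has three stages. First, block decompositions of synthesis matrices are introduced, and the number of blocks is bounded by $\mu$ through the Hilbert--Schmidt norms and spectra of the blocks. Second, the rows are ordered along their overlaps, and the first non-zero entries of the columns are counted separately from the others, for $\mu=1$ and then for $\mu>1$. Third, the block decomposition of the Spectral Tetris frame is determined and its entries are counted block by block.

\subsection{Main Contribution}

We replace the first two stages by one operation: after squaring all entries, {\em add two rows that overlap}. Every addition removes at least two non-zero entries, and the process ends in a matrix of zeros and $N$ ones. That matrix has integer row sums, so at least $n-\mu$ additions have taken place. This accounts for each term in $N+2(n-\mu)$, without a block decomposition, an ordering of the rows along overlaps, or a distinction of cases. The third stage is replaced by a congruence, which gives the sparsity of Spectral Tetris for every ordering of the eigenvalues. The argument is self-contained and includes the correctness of the algorithm.

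\subsection{Relation to Earlier Work}

We retain two observations from \cite{CHKK}: orthogonal rows cannot overlap in exactly one column, and integer partial sums are what saves entries in Spectral Tetris. The first is known as combinatorial orthogonality \cite{BBS}. For the sparsity of matrices with orthogonal rows but no prescribed norms, see Cheon and Shader \cite{CS}. Adding rows is a matrix analogue of the familiar contraction of an edge in a graph. Its use here is that, applied to squared entries, it keeps track of supports, norms, and eigenvalues at the same time. The description of Spectral Tetris by integer and fractional parts appears in \cite[Definition 3.2]{KKL}, and identity \eqref{eq:pair} is the idea behind the algorithm in \cite{CFMWZ}.

\subsection{Outline}

Section \ref{sec:construction} recalls the algorithm, and Section \ref{sec:sparsity} fixes the meaning of optimality. The whole proof is contained in Subsections \ref{subsec:lower} and \ref{subsec:main}. Section \ref{sec:conclusions} discusses what remains true in other bases.

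\section{Frame Construction}\label{sec:construction}

\subsection{Frames}

Fix an orthonormal basis $(e_j)_{j=1}^n$ of $\RR^n$, for instance the standard one. All coordinates refer to this basis. A {\em frame} is a spanning sequence $(\varphi_i)_{i=1}^N$ in $\RR^n$, and it is {\em unit norm} if $\|\varphi_i\|=1$ for all $i$. We identify a frame with its $n\times N$ {\em synthesis matrix} $F=[\varphi_1|\cdots|\varphi_N]$. Its {\em frame operator} is
\[
S=FF^T=\sum_{i=1}^N\varphi_i\varphi_i^T ,
\]
and the frame is {\em tight} if $S$ is a multiple of the identity. The entries of $S$ are the inner products of the rows of $F$. Thus $S=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$ means that the rows are orthogonal and have squared norms $\lambda_1,\ldots,\lambda_n$.

\subsection{The Spectral Tetris Algorithm}

Figure \ref{fig:STF} states the algorithm. In \cite{CHKK}, the copies of $e_j$ are appended one at a time, each lowering the current weight by $1$. We have collected these steps into step 2. That the algorithm is well defined will be checked in the proof of Theorem \ref{thm:main}.

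\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\smallskip
{\bf Parameters:} $\lambda_1,\ldots,\lambda_n\ge2$ with sum $N\in\NN$.

\medskip
{\bf Algorithm:} Start with the weights $w_j:=\lambda_j$ and an empty list. In round $j=1,\ldots,n$:
\begin{enumerate}
\item Write $w_j=a_j+t_j$ with $a_j\in\ZZ$ and $0\le t_j<1$.
\item Append $a_j$ copies of $e_j$.
\item If $t_j>0$, append the {\em pair}
\[
u_j^{\pm}:=\sqrt{t_j/2}\;e_j\pm\sqrt{1-t_j/2}\;e_{j+1}
\]
and lower $w_{j+1}$ by $2-t_j$.
\end{enumerate}
{\bf Output:} The resulting list, denoted by $\STF(N;\lambda_1,\ldots,\lambda_n)$.
\smallskip
\end{minipage}}
\caption{Spectral Tetris for frames.}
\label{fig:STF}
\end{figure}

\section{Sparsity and Optimality}\label{sec:sparsity}

The {\em sparsity} $\|F\|_0$ of a matrix $F$ is the number of its non-zero entries. A frame is {\em optimally sparse} in a class of frames if it belongs to the class and minimizes $\|\cdot\|_0$ there. We work with the following class.

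\begin{definition}
Let $\lambda_1,\ldots,\lambda_n>0$ have sum $N\in\NN$. Then $\cF$ consists of the unit norm frames of $N$ vectors in $\RR^n$ whose frame operator is diagonal, with diagonal entries $\lambda_1,\ldots,\lambda_n$ in some order.
\end{definition}

The optimal sparsity is expressed through a quantity introduced in \cite{CHKK}.

\begin{definition}
The {\em maximal block number} of $\lambda_1,\ldots,\lambda_n>0$ is
\[
\mu=\mu(\lambda_1,\ldots,\lambda_n):=\max_{\pi}\ \#\{1\le j\le n:\lambda_{\pi(1)}+\cdots+\lambda_{\pi(j)}\in\ZZ\},
\]
where $\pi$ runs over the permutations of $\{1,\ldots,n\}$. The sequence is {\em ordered blockwise} if the identity attains the maximum.
\end{definition}

\section{The Optimality Result}\label{sec:result}

\subsection{Maximally Achievable Sparsity}\label{subsec:lower}

We say that two rows of a matrix {\em overlap} in a column if both are non-zero there.

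\begin{theorem}[cf.\ {\cite[Theorem 4.4]{CHKK}}]\label{thm:lower}
Let $\lambda_1,\ldots,\lambda_n>0$ have sum $N\in\NN$. Then every $F\in\cF$ satisfies
\[
\|F\|_0\ge N+2(n-\mu).
\]
\end{theorem}

\begin{proof}
Square every entry of $F$. This gives a non-negative matrix with the same sparsity, whose row sums are the $\lambda_j$, and in which
\begin{itemize}
\item[(a)] every column sums to $1$;
\item[(b)] two rows that overlap do so in at least two columns.
\end{itemize}
Property (b) holds because the rows of $F$ are orthogonal, and a sum with exactly one non-zero term does not vanish.

As long as two rows overlap, replace them by a single row, their sum. This preserves (a). It also preserves (b): the support of the sum is the union of the two supports, so a row that overlaps the sum already overlaps one of the summands in two columns. By (b), each addition lowers the sparsity by at least $2$.

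Suppose the process stops with $m$ rows, that is, after $n-m$ additions. No two rows overlap any more, so by (a) each column consists of a single $1$ and zeros. Hence
\[
\|F\|_0\ge N+2(n-m).
\]
The $m$ final row sums are integers, and they arise by splitting $\lambda_1,\ldots,\lambda_n$ into $m$ groups and adding up each group. Listing the groups one after another yields at least $m$ integer partial sums. Thus $m\le\mu$.
\end{proof}

\begin{example}
For $\STF(7;\frac73,\frac73,\frac73)$, the matrix of squares and the two additions are
\[
\setlength{\arraycolsep}{3.5pt}\renewcommand{\arraystretch}{1.2}
\begin{bmatrix}
1&1&\frac16&\frac16&0&0&0\\
0&0&\frac56&\frac56&\frac13&\frac13&0\\
0&0&0&0&\frac23&\frac23&1
\end{bmatrix}
\longrightarrow
\begin{bmatrix}
1&1&1&1&\frac13&\frac13&0\\
0&0&0&0&\frac23&\frac23&1
\end{bmatrix}
\longrightarrow
\begin{bmatrix}
1&1&1&1&1&1&1
\end{bmatrix}.
\]
The sparsity falls from $11$ to $9$ to $7=N$.
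\end{example}

\subsection{Main Result}\label{subsec:main}

It remains to count the entries that Spectral Tetris produces.

\begin{theorem}[cf.\ {\cite[Theorem 4.5]{CHKK}}]\label{thm:main}
Let $\lambda_1,\ldots,\lambda_n\ge2$ have sum $N\in\NN$, and put $s_j:=\lambda_1+\cdots+\lambda_j$. Then $F=\STF(N;\lambda_1,\ldots,\lambda_n)$ is a unit norm frame of $N$ vectors with frame operator $\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$, and
\begin{equation}\label{eq:count}
\|F\|_0=N+2\,\#\{j:s_j\notin\ZZ\}.
\end{equation}
If $\lambda_1,\ldots,\lambda_n$ is ordered blockwise, then $\|F\|_0=N+2(n-\mu)$, and $F$ is optimally sparse in $\cF$.
\end{theorem}

\begin{proof}
When round $j$ begins, we have
\[
w_j>0\qquad\text{and}\qquad w_j\equiv s_j \pmod 1 .
\]
This follows by induction: $w_1=\lambda_1$, and $w_{j+1}$ equals $\lambda_{j+1}$ if $t_j=0$ and $\lambda_{j+1}-2+t_j$ if $t_j>0$. Hence $a_j\ge0$, and round $j$ appends a pair exactly when $s_j\notin\ZZ$. Since $s_n=N$, the last round appends no pair, and the algorithm is well defined.

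A pair contributes
\begin{equation}\label{eq:pair}
u_j^+(u_j^+)^T+u_j^-(u_j^-)^T=t_j\,e_je_j^T+(2-t_j)\,e_{j+1}e_{j+1}^T
\end{equation}
to $S=FF^T$. So $S$ is diagonal. Its $j$-th diagonal entry receives $\lambda_j-w_j$ before round $j$ and $a_j+t_j=w_j$ in round $j$, and therefore equals $\lambda_j$. All the vectors have norm $1$, so their number is $\operatorname{tr}S=N$, and they span because $S$ is invertible.

The members of a pair have two non-zero entries each, and all other vectors have one. This proves \eqref{eq:count}. For a blockwise ordering, \eqref{eq:count} equals $N+2(n-\mu)$, which is optimal by Theorem \ref{thm:lower}.
\end{proof}

Formula \eqref{eq:count} also shows that an ordering which is not blockwise never gives an optimally sparse Spectral Tetris frame.

\subsection{Special Case: Tight Frames}

A unit norm tight frame has frame operator $\frac Nn\mathrm{Id}$, which is diagonal in every orthonormal basis. So in this case the basis is unrestricted.

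\begin{corollary}
Every unit norm tight frame of $N$ vectors in $\RR^n$ has at least $N+2(n-\gcd(N,n))$ non-zero entries, in any orthonormal basis. If $N\ge2n$, then $\STF(N;\frac Nn,\ldots,\frac Nn)$ attains this bound in the basis $(e_j)_{j=1}^n$.
\end{corollary}

\begin{proof}
A constant sequence is ordered blockwise, and $jN/n$ is an integer exactly when $n/\gcd(N,n)$ divides $j$. Thus $\mu=\gcd(N,n)$, and Theorems \ref{thm:lower} and \ref{thm:main} apply.
\end{proof}

\section{Conclusions and Discussion}\label{sec:conclusions}

For a diagonal frame operator, the optimality of Spectral Tetris comes down to two counts. Every addition of overlapping rows removes at least two entries, and every non-integer partial sum costs the algorithm exactly two. The first count holds equally for complex frames, with squared moduli in place of squares.

We close with the role of the basis. Nothing below is needed for the main theorem.

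\begin{example}\label{ex:basis}
Consider the unit norm frame
\[
\renewcommand{\arraystretch}{1.2}
F=\begin{bmatrix}1&1&1&0&0&\frac12\\0&0&0&1&1&\frac{\sqrt3}{2}\end{bmatrix},
\qquad
FF^T=\frac14\begin{bmatrix}13&\sqrt3\\ \sqrt3&11\end{bmatrix}.
\]
Its frame operator has trace $6$ and determinant $\frac{35}{4}$, hence eigenvalues $\frac72$ and $\frac52$. Here $\mu=1$ and $N+2(n-\mu)=8$, whereas $\|F\|_0=7$. So both the lower bound and the optimality of Spectral Tetris fail if only the eigenvalues are prescribed.
\end{example}

In an arbitrary basis, adding rows still gives the bound with the factor $2$ removed. Example \ref{ex:basis} is a case of equality.

\begin{proposition}
Let $F$ be a unit norm frame of $N$ vectors in $\RR^n$ whose frame operator, diagonal or not, has eigenvalues $\lambda_1,\ldots,\lambda_n$. Then $\|F\|_0\ge N+n-\mu$.
\end{proposition}

\begin{proof}
Square the entries and add overlapping rows as before, until $m$ rows without overlaps remain. Each addition removes at least one non-zero entry, so $\|F\|_0\ge N+n-m$. The additions split the rows of $F$ into $m$ groups, and rows in different groups have disjoint supports. As in \cite[Proposition 4.3]{CHKK}, the matrix $FF^T$ is therefore block diagonal with respect to these groups. The traces of its blocks are the final row sums, which are integers. Thus the eigenvalues split into $m$ groups with integer sums, and $m\le\mu$.
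\end{proof}

We have not determined the exact minimum for a general spectrum when the eigenbasis is left free.

\end{document}
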